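\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Secret Sharing over Broadcast Channels:\\ The Access Structures with Computable Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study secret sharing over a finite memoryless broadcast channel and ask for which monotone access structures the capacity can be computed from a description of the channel, with the alphabets part of the input. For classical channels we give a complete answer. The capacity is computable exactly when any one user suffices, all users are needed, or one designated user is necessary and sufficient. For every other fixed access structure, including the two-out-of-three threshold, no algorithm approximates the capacity to within one bit. The same classification holds for classical-quantum channels, except that the case of a designated user is left undecided. We also show that the two-out-of-three capacity of a deterministic channel has a single-letter formula, so that for this structure the difficulty comes from the channel noise.
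\end{abstract}

\section{Introduction}
A secret sharing scheme splits a secret among $L$ users so that the coalitions in a prescribed access structure can recover it and the other coalitions learn nothing \cite{blakley,shamir,ito}. Zou et al.\ \cite{zou} studied the version in which the dealer reaches the users through a noisy broadcast channel. Welling, Chou, and Yener \cite{wcy} extended this model to classical-quantum channels and proved one-shot and asymptotic bounds for all monotone access structures. For a general discrete channel, both papers obtain the capacity when the channel is classical and all users are needed. For other structures the problem is a compound wiretap channel \cite{liang}, whose capacity is known as a limit over blocklengths \cite{bbs,bccd}. This leaves open even the two-out-of-three threshold.

This paper determines which access structures admit a computable capacity formula. The two-out-of-three threshold is the delicate case. With many users, one can give unrelated channels to several coalitions and so embed an arbitrary compound wiretap channel. With three users and threshold two, every authorized pair contains two of the three users, and every user lies in two of the three pairs. No receiver faces two unrelated eavesdroppers, and no eavesdropper faces two unrelated receivers. Degraded pairs have single-letter converses, and so does one arbitrary pair \cite{ck}, so one might expect a formula. We show instead that one arbitrary pair and one degraded pair together can encode the halting problem. This configuration is the multilevel channel with one receiver and two eavesdroppers, for which Chia and El Gamal \cite{chia} gave inner and outer bounds.

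Earlier undecidability results concern exact rates in networks of unbounded size \cite{li,ky} and, recently, Gaussian networks \cite{gauss}. The closest work is Xiao's proof that quantum capacity is uncomputable \cite{xiao}. From it we take the idea of reducing from the permutation tests of Bowen, Chapman, Lubotzky, and Vidick \cite{bclv,bcv}, with channel uses as the permuted points and colors as witnesses that a point is moved. The reduction in \cite{xiao} needs noncommuting output states, because the entropy difference it uses has a single-letter form for classical outputs. We force permutations by a different, classical mechanism.

Our contributions are the following.
\begin{itemize}
\item For every access structure outside three elementary families, the secret sharing capacity of a classical broadcast channel cannot be approximated to within one bit. The number of users is fixed and the alphabets are part of the input.
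\item The three families have single-letter formulas, which gives a complete classification for classical channels. For classical-quantum channels we classify all structures except those with a designated user. In particular, when $L\geq 2$ and every user matters, the all-users structure of \cite{wcy} and the one-out-of-$L$ structure are the only ones with a computable capacity.
\item For deterministic channels, the two-out-of-three capacity is $\max_{P_X}\min_{a\neq b}H(Y_a|Y_b)$.
\end{itemize}

Section~\ref{sec:notation} fixes notation, Section~\ref{sec:problem} defines the problem, and Section~\ref{sec:results} states the results. Section~\ref{sec:support} develops the tools, which Section~\ref{sec:main} combines to prove the main theorem. Section~\ref{sec:conclusion} lists open cases. The remaining proofs are in the appendices.

\section{Notation and Preliminaries}\label{sec:notation}
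Logarithms are in base two, $h_2$ is the binary entropy, and $[1:n]=\{1,\dots,n\}$. All random variables take finitely many values. Bits are added modulo two. Boldface letters denote strings, functions act on strings coordinatewise, and $d$ is the Hamming distance. A permutation $\sigma$ acts on strings by $(\sigma\bm x)_{\sigma(i)}=x_i$.

A \emph{resampling of $A$ over $O$} is any random variable $A'$, defined on an extension of the probability space, such that $(O,A')$ and $(O,A)$ have the same law. It need not be conditionally independent of $A$.

\section{Problem Statement}\label{sec:problem}
A classical-quantum broadcast channel $W$ maps each $x$ in a finite set $\mathcal X$ to a state of finite-dimensional systems $Y_1,\dots,Y_L$. It is \emph{classical} if the outputs are random variables. An access structure is a family $\mathbb A\subseteq2^{[1:L]}$ that is closed under taking supersets, contains $[1:L]$, and does not contain $\emptyset$. Its members are authorized, and the members of $\mathbb B=2^{[1:L]}\setminus\mathbb A$ are unauthorized.

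\begin{definition}
A $(2^{nR},n)$-code has a uniform secret $S$ of $\lfloor nR\rfloor$ bits, a randomized encoder with output in $\mathcal X^n$, and a decoder on $Y^n_{\mathcal A}$ for each $\mathcal A\in\mathbb A$. The rate $R$ is achievable if, along a sequence of codes, every decoding error probability tends to zero and $\|\rho_{SY^n_{\mathcal B}}-\rho_S\otimes\rho_{Y^n_{\mathcal B}}\|_1\to0$ for every $\mathcal B\in\mathbb B$. The capacity $C(W,\mathbb A)$ is the supremum of the achievable rates.
\end{definition}

\begin{definition}
Fix $\mathbb A$. The capacity is \emph{computable} on a class of channels if an algorithm, given a channel $W$ in the class and a rational $\epsilon>0$, outputs a rational within $\epsilon$ of $C(W,\mathbb A)$. A channel is given by its alphabets and its rational transition probabilities, or by density matrices with entries in $\mathbb Q(\mathrm i)$.
\end{definition}

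\begin{definition}
The \emph{$t$-out-of-$L$} structure authorizes the sets of at least $t$ users. A \emph{dictator} structure authorizes the sets that contain one designated user. An access structure is \emph{elementary} if it is $1$-out-of-$L$, $L$-out-of-$L$, or a dictator structure.
\end{definition}

\section{Results}\label{sec:results}
Our main result is the following reduction.

\begin{theorem}\label{thm:main}
Let $\mathbb A$ be an access structure that is not elementary. There is an algorithm that maps a Turing machine $\mathcal M$ to a classical broadcast channel $W$ with rational transition probabilities and an integer $c$ such that
\begin{align*}
\mathcal M\text{ halts}&\implies C(W,\mathbb A)\geq c,\\
\mathcal M\text{ does not halt}&\implies C(W,\mathbb A)\leq c-3.
\end{align*}
In particular, no algorithm approximates $C(W,\mathbb A)$ to within one bit for all classical channels $W$.
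\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:main}.\end{IEEEproof}

Theorem~\ref{thm:main} covers every threshold with $1<t<L$, and the three-user structure in \cite[Fig.~1]{wcy}. Standard converse arguments handle the elementary structures and complete the picture.

\begin{theorem}\label{thm:class}
On classical channels, the capacity is computable if and only if $\mathbb A$ is elementary. On classical-quantum channels, if $\mathbb A$ is not a dictator structure, the capacity is computable if and only if $\mathbb A$ is $1$-out-of-$L$ or $L$-out-of-$L$. In the computable cases it equals
\begin{align}
&\max_{P_X}\min_l I(X;Y_l)&&\text{for $1$-out-of-$L$,}\label{eq:one}\\
&\max_{P_X}\min_l I(X;Y_l|Y_{[1:L]\setminus\{l\}})&&\text{for $L$-out-of-$L$,}\label{eq:all}\\
&\max_{P_{UX}}\big[I(U;Y_a)-I(U;Y_{[1:L]\setminus\{a\}})\big]&&\text{for dictator $a$ and classical $W$,}\label{eq:dict}
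\end{align}
where $|\mathcal U|\leq|\mathcal X|+2$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:class}.\end{IEEEproof}

Formula \eqref{eq:all} shows that the rate in \cite[Cor.~3]{wcy} is optimal for classical-quantum channels, and \eqref{eq:dict} is the formula of \cite{ck}. For the other structures, no refinement of the bounds in \cite{wcy} can be both computable and tight.

\begin{corollary}\label{cor:formula}
Let $\mathbb A$ not be elementary. None of the following exists for all classical channels:
\begin{enumerate}
\item a capacity formula built from entropies by finitely many sums, rational multiples, maxima, minima, and optimizations over probability simplices, in which the number of channel uses and the auxiliary alphabet sizes are computable from $W$;
\item an algorithm that outputs a blocklength $n$ for which the rate $R_n$ in \eqref{eq:Rn} below is within one bit of capacity;
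\item an algorithm that lists rational upper bounds on the capacity whose infimum is within one bit of it.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:class}.\end{IEEEproof}

For the two-out-of-three structure, channel noise is necessary for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:det}
If $Y_1,Y_2,Y_3$ are deterministic functions of the input and $\mathbb A$ is $2$-out-of-$3$, then
$C(W,\mathbb A)=\max_{P_X}\min_{a\neq b}H(Y_a|Y_b)$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:det}.\end{IEEEproof}

\section{Supporting Results}\label{sec:support}

\subsection{The Multi-Letter Formula and Hashing}
\begin{lemma}[\cite{bbs,bccd}]\label{lem:multi}
$C(W,\mathbb A)=\sup_nR_n$, where
\begin{equation}\label{eq:Rn}
R_n=\frac1n\max_{P_{UX^n}}\Big[\min_{\mathcal A\in\mathbb A}I(U;Y^n_{\mathcal A})-\max_{\mathcal B\in\mathbb B}I(U;Y^n_{\mathcal B})\Big].
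\end{equation}
\end{lemma}
Achievability is also \cite[Cor.~1]{wcy}, applied to the channel with input $U$. The converse follows with $U=S$ from Fano's inequality and the continuity of conditional entropy \cite{winter}. By Carath\'eodory's theorem one may take $|\mathcal U|\leq|\mathcal X|^n+2^L$.

\begin{lemma}\label{lem:hash}
Let $\bm s,\bm y$ be random strings of length $n$ over a finite field $\mathbb F$. Let $\bm\alpha$ be uniform on $(\mathbb F\setminus\{0\})^n$ and independent of $(\bm s,\bm y,U)$. Then, with coordinatewise products,
\[
H(\bm s+\bm\alpha\bm y|\bm\alpha,U)\geq\max\{H(\bm s|U),H(\bm y|U)\}-2n.
\]
\end{lemma}
\begin{IEEEproof}
Let $n=1$ and $U$ be constant, and let $A$ be either $s$ or $y$. Two distinct pairs $(s,y)$ give the same value of $s+\alpha y$ with probability at most $\zeta=1/(|\mathbb F|-1)$. Two applications of Jensen's inequality give
\[
H(s+\alpha y|\alpha)\geq-\E\log\big(P(s,y)+\zeta\big)\geq H(A)-\E\log\Big(1+\frac{\zeta}{P(A)}\Big)\geq H(A)-\log(1+\zeta|\mathbb F|)\geq H(A)-2.
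\]
In general, replace $A_i$ by $s_i+\alpha_iy_i$ one coordinate at a time, and apply this bound conditionally on $U$, the other multipliers, and the current contents of the other coordinates.
\end{IEEEproof}

\subsection{Permutation Tests}
A \emph{test} consists of a finite set $\Gamma$ of generators, a finite set $\mathcal W$ of words in the letters $a,a^{-1}$ with $a\in\Gamma$, and a family $\mathcal P\subseteq2^{\mathcal W}$. An \emph{action} assigns to each generator $a$ a permutation $\sigma_a$ of a common set $[1:N]$. Put $\sigma_{a^{-1}}=\sigma_a^{-1}$, and let $\sigma_w$ be the permutation obtained by applying the letters of $w$ from left to right. A point $i$ is \emph{accepted} if $\{w\in\mathcal W:\sigma_w(i)=i\}\in\mathcal P$.

\begin{lemma}[{\cite[Ths.~7.3 and 7.4]{bclv}, \cite[Th.~2.31]{bcv}}]\label{lem:test}
There is an algorithm that maps a Turing machine $\mathcal M$ to a test and a rational $\gamma>0$ with the following properties. If $\mathcal M$ halts, some action has all points accepted. Otherwise, in every action a fraction at least $\gamma$ of the points is not accepted.
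\end{lemma}
This form is recorded in \cite[Prop.~2]{xiao}. The tests there draw a random challenge. We accept a point only if it passes every challenge of positive probability, which preserves both properties. We may delete the empty word and assume that $\mathcal W$ and $\mathcal P$ are nonempty, since otherwise the answer can be read off and a fixed test substituted. From now on $\mathcal M$, its test, and $\gamma$ are fixed.

A \emph{key} $k$ consists of bits $v^{a,0},v^{a,1}$ for $a\in\Gamma$, and of bits $t^{w,j}$ and colors $c^{w,j}\in\{1,2,3\}$ for $w\in\mathcal W$ and $0\leq j\leq|w|$. We require
\begin{equation}\label{eq:key}
\{w:c^{w,0}=c^{w,|w|}\}\in\mathcal P,\qquad\text{and}\qquad t^{w,0}=t^{w,|w|}\ \text{ whenever }\ c^{w,0}=c^{w,|w|}.
\end{equation}
Let $\mathcal K$ be the set of keys. The $h=|\Gamma|+|\mathcal W|$ bits $v^{a,0},t^{w,0}$ are called \emph{free}. Write $v^{a^{-1},0}=v^{a,1}$ and $v^{a^{-1},1}=v^{a,0}$.

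A \emph{link} is an ordered pair of functions from $\mathcal K$ to $\{0,1\}$. The links are the following pairs and their reversals, where $b$ is the $j$th letter of $w$ and $\chi\in\{1,2,3\}$:
\begin{align}
&(v^{a,0},\ v^{a,1}),\label{eq:L1}\\
&(t^{w,j-1},\ t^{w,j}),\label{eq:L2}\\
&(t^{w,j-1}+v^{b,0},\ t^{w,j}+v^{b,1}),\label{eq:L3}\\
&\big(t^{w,j-1}\one\{c^{w,j-1}=\chi\},\ t^{w,j}\one\{c^{w,j}=\chi\}\big).\label{eq:L4}
\end{align}
Enumerate them as $(f_p,g_p)$, $p\in[1:\bar p]$. The next lemma says that the test can be expressed through Hamming distances.

\begin{lemma}\label{lem:rigid}
One can compute $\epsilon>0$, with $1/\epsilon$ an integer, such that the following hold.
\begin{enumerate}
\item[(i)] If $\mathcal M$ halts, there are $N$, a random $\bm k\in\mathcal K^N$ with deterministic colors and $H(\bm k)=hN$, and fixed permutations $\pi_p$ such that $g_p(\bm k)=\pi_pf_p(\bm k)$ for every $p$.
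\item[(ii)] Suppose that $\mathcal M$ does not halt. Let $\bm k\in\mathcal K^n$ be random, and let $O$ determine its colors. Suppose that every resampling $\bm k'$ of $\bm k$ over $O$ satisfies
\begin{equation}\label{eq:lip}
\E\,d\big(f_p(\bm k),f_p(\bm k')\big)\leq\E\,d\big(g_p(\bm k),g_p(\bm k')\big)+\epsilon n\qquad\text{for all }p.
\end{equation}
Then $H(\bm k|O)\leq(h-\epsilon)n$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:rigid}.\end{IEEEproof}

\subsection{The Decoy Channel}
We now build a channel that enforces \eqref{eq:lip}. A \emph{symbol} is a triple $\xi=(k,u,e)$, where $k$ is a key, $u$ is called the \emph{mask}, and $e$ is called the \emph{storage}. Each of $u$ and $e$ has $\bar p$ blocks, written $u^p$ and $e^p$. Block $p$ consists of $r_p$ registers of $\mu_p$ bits each. Thus $u$ and $e$ each have $\ell=\sum_pr_p\mu_p$ bits. Let $\Xi$ be the set of symbols, and put $z=(k,e)$.

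The \emph{decoy channel} has a state $\Theta=(\theta_p,\nu_p)_p$ with independent components, where $\theta_p$ is uniform on $[1:r_p]$ and $\nu_p$ is uniform on $\{0,1\}^{\mu_p}$. Its output $D$ is obtained from $u$ by adding $f_p(k)\nu_p$ to register $\theta_p$ of block $p$, for every $p$. An observer of $(\Theta,D)$ therefore sees two candidates for one register in each block, and the bit $f_p(k)$ decides which one is real.

Two symbols are \emph{compatible} if they have the same colors and, for every $p$, the blocks $e^p,e'^p$ differ in at most $\one\{g_p(k)\neq g_p(k')\}$ registers. A \emph{clique} is a set of pairwise compatible symbols.

\begin{lemma}\label{lem:decoy}
Given $\epsilon$ from Lemma~\ref{lem:rigid}, one can compute $(r_p,\mu_p)_p$ with $\ell\geq h$, and a rational $\delta\in(0,1/2)$ with $h_2(\delta)+\delta\log|\Xi|\leq\epsilon/2$, such that the following holds for all $n$. Let $(T,\bm\xi)$, with $\bm\xi\in\Xi^n$, be independent of the i.i.d.\ states $\bm\Theta$, and let $O$ be any random variable that determines $(T,\bm\Theta,\bm D)$. Suppose that
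\begin{equation}\label{eq:stored}
H(\bm u|\bm z,T)\leq(\log|\mathcal K|+1)n,
\end{equation}
and that there are cliques $\mathcal C_i$, determined by $O$, with $\sum_i\Pr[\xi_i\notin\mathcal C_i]\leq\delta n$. Then the keys of every resampling of $\bm\xi$ over $O$ satisfy \eqref{eq:lip}.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:decoy}.\end{IEEEproof}

The idea is as follows. When a resampling flips $f_p(k_i)$, a fresh random register enters the mask. By \eqref{eq:stored} it must be recorded in the storage, and compatibility allows this only where some $g_{p'}$ flips. Repeating the resampling a suitable number of times singles out $p'=p$.

\subsection{An Undecidable Pair of Entropy Conditions}
Let $\mathcal I$ be the set of ordered pairs of incompatible symbols, and put
\[
\eta=\epsilon/4,\qquad\beta=\delta\eta/|\mathcal I|.
\]
A further state $\omega$, independent of $\Theta$, is uniform on $\mathcal I$ with probability $\eta$ and is null otherwise. For $\omega=(\omega^1,\omega^2)$ put
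\[
E=E_\omega(\xi)=\one\{\xi\in\{\omega^1,\omega^2\}\},\qquad F=F_\omega(\xi)=\one\{\xi=\omega^1\},
\]
and put $E=F=0$ if $\omega$ is null. Given one more input bit $m$, put $G=m+F$. Write $\Omega=(\Theta,\omega)$, and note that $H(E|\Omega)\leq\eta$.

For $(T,\bm\xi,\bm m)$ independent of the i.i.d.\ states $\bm\Omega$, define
\begin{equation}\label{eq:PhiLambda}
\Phi=H(\bm z|T)-H(\bm D,\bm E,\bm G|T,\bm\Omega),\qquad\Lambda=H(\bm G|T,\bm\Omega,\bm D,\bm E).
\end{equation}

\begin{proposition}\label{prop:base}
(i) If $\mathcal M$ halts, there is $N$ such that, for every multiple $n$ of $N$, some law of $\bm\xi\in\Xi^n$ satisfies
\[
H(\bm z)=(h+\ell)n,\qquad H(\bm F|\bm\Omega,\bm D,\bm E)=0.
\]
(ii) If $\mathcal M$ does not halt, then for every length $n$ and every law of $(T,\bm\xi,\bm m)$,
\[
\Lambda>\beta n\qquad\text{or}\qquad\Phi\leq(h-2\eta)n.
\]
\end{proposition}
\begin{IEEEproof}
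(i) Take $\bm k$ and $\pi_p$ from Lemma~\ref{lem:rigid}(i). Let $\bm u$ be uniform and independent of $\bm k$, and set $\bm e^p=\pi_p\bm u^p$. Then $H(\bm z)=(h+\ell)N$.

Consider two strings in the support that give the same $\bm D$ for the same $\bm\Theta$. Their blocks $u_i^p$ differ in at most one register, and only if $f_p(k_i)$ differs. Since $e^p_{\pi_p(i)}=u^p_i$ and $g_p(k_{\pi_p(i)})=f_p(k_i)$, the strings are compatible at every position. So, given $(\bm\Omega,\bm D)$, at most one member of the pair $\omega_i$ is a possible value of $\xi_i$, and $E_i$ determines $F_i$. For multiples of $N$, use independent copies.

(ii) Assume $\Lambda\leq\beta n$. Put $O=(T,\bm\Omega,\bm D,\bm E,\bm G)$, and let $O_{-i}$ be $O$ without $(\omega_i,E_i,G_i)$. By the chain rule, the numbers $\beta_i=H(G_i|O_{-i},\omega_i,E_i)$ sum to at most $\beta n$. Since $\omega_i$ is independent of $(O_{-i},\xi_i,m_i)$,
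\[
\beta_i=(1-\eta)H(m_i|O_{-i})+\frac{\eta}{|\mathcal I|}\sum_{\omega\in\mathcal I}H\big(m_i+F_\omega(\xi_i)\,\big|\,O_{-i},E_\omega(\xi_i)\big).
\]
The bit $F_\omega(\xi_i)$ is determined by $m_i$ and $m_i+F_\omega(\xi_i)$, and $1-\eta\geq\eta$. Hence
\begin{equation}\label{eq:pairs}
\sum_{\omega\in\mathcal I}H\big(F_\omega(\xi_i)\,\big|\,O_{-i},E_\omega(\xi_i)\big)\leq|\mathcal I|\beta_i/\eta.
\end{equation}
Let $P_i$ be the conditional law of $\xi_i$ given $O_{-i}$. Because $h_2(x)\geq\min\{x,1-x\}$, the term for $\omega$ in \eqref{eq:pairs} is at least $\E\min\{P_i(\omega^1),P_i(\omega^2)\}$. Delete from $\Xi$ a less likely member of every incompatible pair. What remains is a clique $\mathcal C_i$ determined by $O$, and
\[
\sum_i\Pr[\xi_i\notin\mathcal C_i]\leq|\mathcal I|\beta n/\eta=\delta n.
\]

Let $J_i$ be blank if $\xi_i\in\mathcal C_i$ and equal to $\xi_i$ otherwise, and put $O^+=(O,\bm J)$. Then
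\[
H(\bm J)\leq n\big(h_2(\delta)+\delta\log|\Xi|\big)\leq\epsilon n/2.
\]
Within a clique the colors are constant and the key determines the storage. Also, $(k,\Theta,D)$ determines the mask. Thus $O^+$ determines the colors, and $(O^+,\bm k)$ determines $\bm\xi$.

We have $H(\bm z|T)=H(\bm\xi|T)-H(\bm u|\bm z,T)$ and $H(\bm\xi|T)-H(\bm\xi|O)\leq H(\bm D,\bm E,\bm G|T,\bm\Omega)$. Therefore
\begin{equation}\label{eq:Phibound}
\Phi\leq H(\bm\xi|O)-H(\bm u|\bm z,T)\leq H(\bm k|O^+)+\epsilon n/2-H(\bm u|\bm z,T).
\end{equation}
If $\Phi\leq0$, we are done. Otherwise \eqref{eq:Phibound} implies \eqref{eq:stored}, so Lemma~\ref{lem:decoy} applies to $O^+$. Every resampling of $\bm k$ over $O^+$ defines a resampling of $\bm\xi$, and hence satisfies \eqref{eq:lip}. Lemma~\ref{lem:rigid}(ii) gives $H(\bm k|O^+)\leq(h-\epsilon)n$. Substituting in \eqref{eq:Phibound} gives $\Phi\leq(h-\epsilon/2)n=(h-2\eta)n$.
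\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Overview}
We turn Proposition~\ref{prop:base} into two channels with three outputs each. In both, $\Phi$ and $\Lambda$ control the two secrecy constraints. A random hash removes the unwanted terms of the multi-letter formula at a cost of two bits per use. We place many symbols in each use so that this cost is smaller than the gap. Finally, we show that every non-elementary access structure can simulate one of the two channels.

Choose an integer $M\geq5/\beta$ such that $M\eta$ is an integer. Since $\beta\leq\eta$, we have $M\eta\geq5$. Choose $q$ with $2^q\geq|\Xi|^M$, so that $q\geq M(h+\ell)$. Identify $M$-tuples of symbols, and $M$-tuples of values of $z$, with elements of $\mathbb F_{2^q}$ through fixed injections. Identify field elements with $q$-bit strings.

In each channel use there are $M$ independent states $\Omega$, one for each symbol, and an independent multiplier $\alpha$ uniform on $\mathbb F_{2^q}\setminus\{0\}$. Within this section, $\xi,z,m,\Omega,D,E,F,G$ denote the $M$-tuples belonging to one use. Boldface refers to $n$ uses, so Proposition~\ref{prop:base} is applied at length $nM$.

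\subsection{One Receiver and Two Eavesdroppers}\label{sec:ch1}
The input is $X=(\xi,m,s)$ with $s\in\mathbb F_{2^q}$. Write $s=(s',s'')$, where $s''$ has $M(h+\ell)$ bits. The outputs are
\[
V=(s,\Omega,D,E,G),\qquad Z=(\alpha,s+\alpha z),\qquad Z'=(s',\Omega,D,E).
\]
Note that $Z'$ is a function of $V$. Put $c_1=M(h+\ell+1)$ and
\[
C_1=\sup_n\frac1n\max_{P_{UX^n}}\Big[I(U;\bm V)-\max\{I(U;\bm Z),I(U;\bm Z')\}\Big].
\]

\subsubsection{The halting case}
Take $n=N$ and the law of $\bm\xi$ from Proposition~\ref{prop:base}(i). Let $U=(\bm s,\bm m)$ be uniform and independent of $\bm\xi$. From $\bm V$ one obtains $\bm s$, $\bm F$, and $\bm m=\bm G+\bm F$. Hence
\[
I(U;\bm V)=n(q+M),\qquad I(U;\bm Z)=nq-H(\bm z)=n\big(q-M(h+\ell)\big)=I(U;\bm Z').
\]
Thus $C_1\geq c_1$.

\subsubsection{The non-halting case}
Fix any $n$ and $P_{UX^n}$, and use $T=(U,\bm s)$ in \eqref{eq:PhiLambda}. Then
\begin{align*}
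I(U;\bm V)&\leq I(U;\bm s)+nM(\ell+\eta+1)-H(\bm D,\bm E,\bm G|T,\bm\Omega),\\
I(U;\bm Z)&\geq H(\bm s)-2n-H(\bm s,\bm z|U)=I(U;\bm s)-2n-H(\bm z|T),
\end{align*}
where the second line uses Lemma~\ref{lem:hash}. Therefore
\begin{equation}\label{eq:11}
I(U;\bm V)-I(U;\bm Z)\leq nM(\ell+\eta+1)+2n+\Phi.
\end{equation}
For the other eavesdropper,
\begin{equation}\label{eq:12}
I(U;\bm V)-I(U;\bm Z')=I(U;\bm s'',\bm G|\bm Z')\leq nc_1-H(\bm G|U,\bm Z',\bm s'')=nc_1-\Lambda.
\end{equation}
By Proposition~\ref{prop:base}(ii), either \eqref{eq:11} is at most $n(c_1-M\eta+2)$, or \eqref{eq:12} is at most $n(c_1-M\beta)$. Hence $C_1\leq c_1-3$.

\subsection{Two Receivers and One Eavesdropper}\label{sec:ch2}
The input is $X=(\xi,s,\tilde s)$, where $s\in\mathbb F_{2^q}$ and $\tilde s$ has $M(h-\eta)$ bits. The outputs are
\[
V=(\alpha,s+\alpha\xi,z),\qquad V'=(\alpha,s+\alpha\xi,\tilde s,\Omega,D,E),\qquad Z=(\Omega,D,E,F).
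\]
Put $c_2=q+M(h-\eta)$ and
\[
C_2=\sup_n\frac1n\max_{P_{UX^n}}\Big[\min\{I(U;\bm V),I(U;\bm V')\}-I(U;\bm Z)\Big].
\]

\subsubsection{The halting case}
Take $n=N$ and $\bm\xi$ from Proposition~\ref{prop:base}(i). Let $(\bm s,\tilde{\bm s})$ be uniform and independent of $\bm\xi$, and let $U=\bm X$. Then
\[
I(U;\bm Z)=H(\bm D,\bm E|\bm\Omega)\leq nM(\ell+\eta),\qquad I(U;\bm V)=nq+nM(h+\ell),\qquad I(U;\bm V')=nc_2+H(\bm D,\bm E|\bm\Omega).
\]
Thus $C_2\geq c_2$.

\subsubsection{The non-halting case}
Fix any $n$ and $P_{UX^n}$. By Lemma~\ref{lem:hash},
\[
I(\bm X;\bm V|U)\geq H(\bm s+\bm\alpha\bm\xi|\bm\alpha,U)\geq H(\bm\xi|U)-2n\geq I(\bm X;\bm Z|U)-2n,
\]
and the same holds for $\bm V'$. For each output, its mutual information with $U$ equals its mutual information with $\bm X$ minus the same quantity conditioned on $U$. Using \eqref{eq:PhiLambda} with $T$ constant and $\bm m=\bm0$, we get
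\begin{align*}
I(U;\bm V)-I(U;\bm Z)&\leq I(\bm X;\bm V)-I(\bm X;\bm Z)+2n\leq nq+\Phi+2n,\\
I(U;\bm V')-I(U;\bm Z)&\leq I(\bm X;\bm V')-I(\bm X;\bm Z)+2n\leq nc_2-\Lambda+2n.
\end{align*}
By Proposition~\ref{prop:base}(ii), one of these is at most $n(c_2-3)$. Hence $C_2\leq c_2-3$.

\subsection{Embedding in an Access Structure}
Let $\mathbb A$ not be elementary.

\subsubsection{There is only one maximal unauthorized set $\mathcal B$}
A set is then authorized exactly when it has a member outside $\mathcal B$. The set $\mathcal B$ is nonempty because $\mathbb A$ is not $1$-out-of-$L$. At least two users lie outside $\mathcal B$ because $\mathbb A$ is not a dictator structure.

Use the channel of Section~\ref{sec:ch2}. Give $V$ to one user outside $\mathcal B$, give $V'$ to the other users outside $\mathcal B$, and give $Z$ to the users in $\mathcal B$. By Lemma~\ref{lem:multi} and data processing, $C(W,\mathbb A)=C_2$.

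\subsubsection{There are at least two maximal unauthorized sets}
We claim that there are a minimal authorized set $\mathcal A$ and a maximal unauthorized set $\mathcal B$ with $\mathcal B\not\subseteq\mathcal A$. Suppose not. The union of two distinct maximal unauthorized sets is authorized, and it lies in every minimal authorized set. So there is a unique minimal authorized set $\mathcal A$. The maximal unauthorized sets are then $[1:L]\setminus\{a\}$ for $a\in\mathcal A$. At least two such sets lie in $\mathcal A$, so $\mathcal A=[1:L]$ and $\mathbb A$ is $L$-out-of-$L$, a contradiction.

Let $\mathcal B'\neq\mathcal B$ be another maximal unauthorized set. Both are nonempty. The channel $W$ first generates $(V,Z,Z')$ as in Section~\ref{sec:ch1}. As in \cite{ito}, it then splits values into additive shares, using independent uniform randomness for each value:
\begin{itemize}
\item $V$ is split among the members of $\mathcal A$;
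\item $Z$ is split among the members of $\mathcal B$, and $Z'$ among the members of $\mathcal B'$;
\item the input $X$ is split among the members of each minimal authorized set other than $\mathcal A$.
\end{itemize}
Up to independent noise, a coalition sees exactly the values assigned to the sets it contains.

An unauthorized set sees $Z$ if it is $\mathcal B$, sees $Z'$ if it is $\mathcal B'$, and sees nothing otherwise. The set $\mathcal A$ sees $V$ and possibly $Z'$, which is a function of $V$. Every other authorized set sees at least $V$ or $X$. By Lemma~\ref{lem:multi} and data processing, $C(W,\mathbb A)=C_1$. For the two-out-of-three structure, one can take $\mathcal A=\{1,2\}$, $\mathcal B=\{3\}$, and $\mathcal B'=\{1\}$.

In both cases all transition probabilities are rational, and all parameters are computable from $\mathcal M$. An estimate of the capacity to within one bit would decide whether $\mathcal M$ halts. This proves Theorem~\ref{thm:main}.

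\section{Conclusion}\label{sec:conclusion}
For classical broadcast channels, the secret sharing capacity is computable for the three elementary families of access structures and for no others. For classical-quantum channels, the only case not decided here is the dictator structure with $L\geq2$, which is the private capacity of a classical-quantum wiretap channel.

Our channels have alphabets that grow with the machine, and the noise is correlated across users. We do not know whether the two-out-of-three capacity stays uncomputable when the alphabets are fixed, or when the users' outputs are conditionally independent given the input.

\appendices
\section{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}
We use two known results.

\emph{Marton's inequality} \cite{marton}. Any random $\bm x\in\{0,1\}^m$ can be coupled with a uniform $\tilde{\bm x}$ so that $\E\,d(\bm x,\tilde{\bm x})\leq\sqrt{m(m-H(\bm x))}$.

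\emph{The Friedgut--Kalai--Naor theorem} \cite{fkn}, \cite[Sec.~2.5]{odonnell}. There is an absolute constant $C_0$ with the following property. If $\psi:\{0,1\}^n\to\{\pm1\}$ has Fourier weight at least $1-y$ on level one, then $\psi$ agrees with one of the functions $\pm(-1)^{x_i}$ outside a fraction $C_0y$ of the cube.

\subsection{Part (i)}
Take an action on $[1:N]$ in which every point is accepted. Choose the free bits independently and uniformly. The graph joining $i$ to $\sigma_w(i)$ has degree at most two. So we can fix $\bm c^{w,0}$ such that $i$ and $\sigma_w(i)$ have different colors whenever they are different points. With $b$ the $j$th letter of $w$, put
\[
\bm v^{a,1}=\sigma_a\bm v^{a,0},\qquad\bm t^{w,j}=\sigma_b\bm t^{w,j-1},\qquad\bm c^{w,j}=\sigma_b\bm c^{w,j-1}.
\]
Then $c_i^{w,0}=c_i^{w,|w|}$ exactly when $\sigma_w(i)=i$, so \eqref{eq:key} holds. The links \eqref{eq:L1}--\eqref{eq:L4} are realized by $\sigma_a$ or $\sigma_b$, and their reversals by the inverses. Finally, $H(\bm k)=hN$.

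\subsection{Part (ii)}
Suppose that \eqref{eq:lip} holds and that $H(\bm k|O)>(h-\epsilon)n$. We construct an action in which the fraction of points not accepted is $\mathcal O(\epsilon^{1/4})$. All implied constants are computable from the test and do not depend on $n$. For a computable choice of $\epsilon$, this contradicts Lemma~\ref{lem:test}.

Put $\lambda=\epsilon^{1/4}$. Write $\bm x\approx\bm y$ if $\E\,d(\bm x,\bm y)=\mathcal O(\lambda)n$. A \emph{shift} is a binary string determined by $O$. All permutations below are also determined by $O$.

\subsubsection{The free bits are almost uniform}
Let $\bm k^\circ$ be the $hn$ free bits, and let $\bm k'$ be a conditionally independent copy of $\bm k$ given $(O,\bm k^\circ)$. The two copies have the same colors and the same free bits. Applying \eqref{eq:lip} successively to the reversals of \eqref{eq:L1} and \eqref{eq:L2} gives $\E\,d(\bm k,\bm k')=\mathcal O(\epsilon)n$. By Fano's inequality,
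\[
H(\bm k|O,\bm k^\circ)\leq H(\bm k|\bm k')=\mathcal O(\sqrt\epsilon)n.
\]
Hence $H(\bm k^\circ|O)\geq(h-\mathcal O(\sqrt\epsilon))n$. Apply Marton's inequality for each value of $O$, and then Jensen's inequality. This gives strings $\tilde{\bm v}^a,\tilde{\bm t}^w$ that are independent and uniform given $O$, with $\bm v^{a,0}\approx\tilde{\bm v}^a$ and $\bm t^{w,0}\approx\tilde{\bm t}^w$.

\subsubsection{Links are permutations}
We prove the following claim.

\emph{Let $(f,g)$ be a link. If $f(\bm k)\approx\bar{\bm x}$ and $\bar{\bm x}$ is uniform given $O$, then $g(\bm k)\approx\pi\bar{\bm x}+\text{shift}$ for some permutation $\pi$.}

Let $\bm\zeta\in\{0,1\}^n$ be independent of $(\bm k,\bar{\bm x})$ given $O$. Draw $\bm k'$ from the conditional law of $\bm k$ given $(O,\bar{\bm x})$, evaluated at $(O,\bar{\bm x}+\bm\zeta)$. Then $(O,\bar{\bm x}+\bm\zeta,\bm k')$ has the law of $(O,\bar{\bm x},\bm k)$, so $\bm k'$ is a resampling. We call this \emph{flipping $\bar{\bm x}$ on $\bm\zeta$}.

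Put $\bm y=g(\bm k)$ and $\bm y'=g(\bm k')$, and let $|\bm\zeta|$ be the Hamming weight of $\bm\zeta$. The triangle inequality, and \eqref{eq:lip} for the link and its reversal, give
\begin{equation}\label{eq:iso}
\big|\E\,d(\bm y,\bm y')-\E|\bm\zeta|\big|=\mathcal O(\lambda)n.
\end{equation}
For each value of $O$, let $\phi_l(\bar{\bm x})=\E[(-1)^{y_l}|O,\bar{\bm x}]$. Let $W_{l,j}$ be its Fourier weight on level $j$, so that $\sum_jW_{l,j}\leq1$. If the bits of $\bm\zeta$ are i.i.d.\ with mean $(1-\rho)/2$, then
\[
\E\,d(\bm y,\bm y')=\frac12\sum_l\Big(1-\E\sum_j\rho^jW_{l,j}\Big).
\]
Subtracting \eqref{eq:iso} at $\rho=1/2$ from \eqref{eq:iso} at $\rho=-1/2$ yields
\[
n-\mathcal O(\lambda)n\leq\sum_l\E\sum_{j\text{ odd}}2^{1-j}W_{l,j}\leq\sum_l\E\Big[W_{l,1}+\frac14(1-W_{l,1})\Big].
\]
So the numbers $w_l=1-W_{l,1}$ satisfy $\sum_l\E w_l=\mathcal O(\lambda)n$.

Fix the value of $O$. Let $\psi_l$ be the sign of $\phi_l$, and let $\phi_l^{(1)}$ be the level-one part of $\phi_l$. Then
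\[
\Pr[(-1)^{y_l}\neq\psi_l]=\tfrac12(1-\E|\phi_l|)\leq w_l/2,\qquad\E\big((-1)^{y_l}-\phi_l^{(1)}\big)^2=w_l.
\]
Hence $\|\psi_l-\phi_l^{(1)}\|_2^2\leq(\sqrt{2w_l}+\sqrt{w_l})^2\leq6w_l$, and $\psi_l$ has weight at least $1-6w_l$ on level one. By the Friedgut--Kalai--Naor theorem, there is a map $\iota:[1:n]\to[1:n]$, determined by $O$, with
\[
\bm y\approx(\bar x_{\iota(l)})_l+\text{shift}.
\]
Now flip $\bar{\bm x}$ on the complement of the image of $\iota$. Then $\bm y\approx\bm y'$, so by \eqref{eq:iso} this complement has expected size $\mathcal O(\lambda)n$. Changing that many values of $\iota$ makes it a permutation. This proves the claim.

\subsubsection{One permutation serves all occurrences of a generator}
Apply the claim to \eqref{eq:L1} to define $\sigma_a$. For every letter $b$, including inverse letters, we obtain
\[
\bm v^{b,0}\approx\bar{\bm v},\qquad\bm v^{b,1}\approx\sigma_b\bar{\bm v}+\text{shift},
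\]
where $\bar{\bm v}$ is a permuted and shifted copy of one of the strings $\tilde{\bm v}^a$.

Fix $w$, and let $b$ be its $j$th letter. Assume inductively that $\bm t^{w,j-1}\approx\bar{\bm t}$, where $\bar{\bm t}$ is a permuted and shifted copy of $\tilde{\bm t}^w$. The claim, applied to \eqref{eq:L2} and \eqref{eq:L3}, gives $\pi,\pi'$ with
\[
\bm t^{w,j}\approx\pi\bar{\bm t}+\text{shift},\qquad\bm t^{w,j}+\bm v^{b,1}\approx\pi'(\bar{\bm t}+\bar{\bm v})+\text{shift}.
\]
Therefore
\[
(\pi\bar{\bm t}+\pi'\bar{\bm t})+(\sigma_b\bar{\bm v}+\pi'\bar{\bm v})\approx\text{shift}.
\]
Given $O$, the strings $\bar{\bm t}$ and $\bar{\bm v}$ are independent and uniform. So the left side is a uniform bit at each coordinate where $\pi^{-1}$, $\pi'^{-1}$, and $\sigma_b^{-1}$ do not all agree. The expected number of these coordinates is thus $\mathcal O(\lambda)n$, and
\begin{equation}\label{eq:step}
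\bm t^{w,j}\approx\sigma_b\bar{\bm t}+\text{shift}.
\end{equation}
This completes the induction.

Next fix a color $\chi$, and flip $\bar{\bm t}$ on $\{i:c_i^{w,j-1}\neq\chi\}$. The colors do not change, since $O$ determines them. The first function in \eqref{eq:L4} changes at $\mathcal O(\lambda)n$ positions in expectation. By \eqref{eq:step}, the second changes at every position $\sigma_b(i)$ with $c_i^{w,j-1}\neq\chi=c^{w,j}_{\sigma_b(i)}$, apart from $\mathcal O(\lambda)n$ expected exceptions. Applying \eqref{eq:lip} to the reversal of \eqref{eq:L4} and summing over $\chi$ gives $\bm c^{w,j}\approx\sigma_b\bm c^{w,j-1}$.

\subsubsection{Most points are accepted}
Composing along $w$, we obtain
\[
\bm c^{w,|w|}\approx\sigma_w\bm c^{w,0},\qquad\bm t^{w,0}+\bm t^{w,|w|}\approx\tilde{\bm t}^w+\sigma_w\tilde{\bm t}^w+\text{shift}.
\]
By the first relation, the expected number of fixed points of $\sigma_w$ with $c_i^{w,0}\neq c_i^{w,|w|}$ is $\mathcal O(\lambda)n$.

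Now consider a point that is not fixed and has $c_i^{w,0}=c_i^{w,|w|}$. At this point the left side of the second relation is zero by \eqref{eq:key}, while the right side is a uniform bit given $O$. So the expected number of such points is also $\mathcal O(\lambda)n$.

For a point that is exceptional for no word, $\{w:\sigma_w(i)=i\}=\{w:c_i^{w,0}=c_i^{w,|w|}\}$, and this set belongs to $\mathcal P$ by \eqref{eq:key}. Hence some value of $O$ gives an action in which all but a fraction $\mathcal O(\lambda)$ of the points are accepted.

\section{Proof of Lemma~\ref{lem:decoy}}\label{app:decoy}
Put $\kappa=10/\epsilon$ and
\[
r_p=\kappa^{3p},\qquad\mu_p=\mu\kappa^{\bar p-p},
\]
where the integer $\mu\geq h$ and then $\delta$ are chosen at the end. Fix a resampling $\bm\xi'$ and a link $p$. Let $d_f$ and $d_g$ be the two expectations in \eqref{eq:lip}. We repeat the resampling $\tau=\kappa^{3p-1}$ times.

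\subsection{A Stationary Chain}
Let $(T,\bm\xi^{(0)})$ have the law of $(T,\bm\xi)$. For $j=1,\dots,\tau$, draw $(O^{(j)},\bm\xi^{(j)})$ from the conditional law of $(O,\bm\xi')$ given $(T,\bm\xi)$, evaluated at $(T,\bm\xi^{(j-1)})$. Since $O$ determines $T$, the pair $(T,\bm\xi')$ has the law of $(T,\bm\xi)$. By induction, every triple $(O^{(j)},\bm\xi^{(j-1)},\bm\xi^{(j)})$ has the law of $(O,\bm\xi,\bm\xi')$. We need three consequences.
\begin{itemize}
\item The states $\bm\Theta^{(1)},\dots,\bm\Theta^{(\tau)}$ are i.i.d.\ and independent of $(T,\bm\xi^{(0)})$. Indeed, $\bm\Theta$ is independent of $(T,\bm\xi)$, so each step draws its state independently of the past.
\item The strings $\bm\xi^{(j-1)}$ and $\bm\xi^{(j)}$ give the same decoy output under $\bm\Theta^{(j)}$, because $O$ determines $(\bm\Theta,\bm D)$. So at step $j$, block $p$ of the mask at position $i$ changes only if $f_p(k_i)$ flips. In that case $\nu_{p,i}^{(j)}$ is added to register $\theta_{p,i}^{(j)}$.
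\item At each step, the expected number of positions at which the old and new symbols are incompatible is at most $2\delta n$. Indeed, at any such position one of the two symbols lies outside $\mathcal C_i$.
\end{itemize}

Let $\Sigma$ record all keys along the chain and all indices $\theta$. For each step and position, it also records whether the old and new symbols are compatible and, if they are, which storage registers changed. Then $H(\Sigma)\leq C_\Sigma n$ for a computable number $C_\Sigma$ that depends on $\mathcal K$, $\bar p$, and $\kappa$, but not on $\mu$. We estimate
\[
H_*=H(\bm u^{(\tau)}|T,\bm\xi^{(0)},\Sigma)
\]
in two ways.

\subsection{Lower Bound}
Let $\mathcal S$ be the set of pairs $(i,j)$ such that $f_p(k_i)$ flips at step $j$, and $\theta^{(j)}_{p,i}\neq\theta^{(j')}_{p,i}$ for every $j'\neq j$. The set $\mathcal S$ is determined by $\Sigma$, and a union bound gives
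\[
\E|\mathcal S|\geq\tau(d_f-n\tau/r_p).
\]
For $(i,j)\in\mathcal S$, the value $\nu^{(j)}_{p,i}$ can be read from $\bm u^{(\tau)}+\bm u^{(0)}$ and $\Sigma$.

The whole family $(\nu^{(j)}_{p,i})_{i,j}$ has entropy at least $n\tau\mu_p-H(\Sigma)$ given $(T,\bm\xi^{(0)},\Sigma)$. Its members outside $\mathcal S$ have entropy at most $\mu_p(n\tau-\E|\mathcal S|)$ given $\Sigma$. Therefore
\begin{equation}\label{eq:lower}
H_*\geq\mu_p\E|\mathcal S|-H(\Sigma)\geq\tau\mu_p(d_f-n\tau/r_p)-C_\Sigma n.
\end{equation}

\subsection{Upper Bound}
Given $(\bm\xi^{(0)},\Sigma)$, the final storage $\bm e^{(\tau)}$ is determined by the following data:
\begin{itemize}
\item its blocks $p'<p$, in full;
\item for each compatible change, the new contents of the changed registers in the blocks $p'\geq p$;
\item for each incompatible change, the whole new storage at that position.
\end{itemize}
A compatible change alters at most one register in each block, and alters block $p$ only if $g_p(k_i)$ flips. The length of this description is determined by $\Sigma$, so its expectation bounds $H(\bm e^{(\tau)}|\bm\xi^{(0)},\Sigma)$.

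By stationarity and \eqref{eq:stored}, the final mask has entropy at most $(\log|\mathcal K|+1)n$ given $(T,\bm k^{(\tau)},\bm e^{(\tau)})$. Hence
\begin{equation}\label{eq:upper}
H_*\leq n\sum_{p'<p}r_{p'}\mu_{p'}+\tau\mu_pd_g+\tau n\sum_{p'>p}\mu_{p'}+2\delta\tau n\ell+(\log|\mathcal K|+1)n.
\end{equation}

\subsection{Choice of Parameters}
Combining \eqref{eq:lower} and \eqref{eq:upper},
\[
\frac{d_f-d_g}{n}\leq\frac{\tau}{r_p}+\frac{\sum_{p'<p}r_{p'}\mu_{p'}}{\tau\mu_p}+\frac{\sum_{p'>p}\mu_{p'}}{\mu_p}+\frac{C_\Sigma+\log|\mathcal K|+1}{\tau\mu_p}+\frac{2\delta\ell}{\mu_p}.
\]
The first three terms are at most $1/\kappa$, $2/\kappa$, and $2/\kappa$, so their sum is at most $\epsilon/2$. Choose $\mu\geq h$ such that $\mu\geq4(C_\Sigma+\log|\mathcal K|+1)/\epsilon$. This fixes $\ell$ and $\Xi$. Then choose a positive rational $\delta\leq\epsilon/(8\ell)$ with $h_2(\delta)+\delta\log|\Xi|\leq\epsilon/2$. The last two terms are each at most $\epsilon/4$, which proves \eqref{eq:lip}.

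\section{Proof of Theorem~\ref{thm:class} and Corollary~\ref{cor:formula}}\label{app:class}
The negative statements in Theorem~\ref{thm:class} follow from Theorem~\ref{thm:main}, since classical channels are classical-quantum channels. Achievability of \eqref{eq:one}--\eqref{eq:dict} follows from Lemma~\ref{lem:multi} with $n=1$.

For the converses, fix $P_{UX^n}$, and let $P_X$ be the average of the laws of $X_1,\dots,X_n$. For a user $l$ and a set $\mathcal B$ not containing $l$,
\begin{align*}
I(U;Y_l^n|Y_{\mathcal B}^n)&\leq H(Y_l^n|Y_{\mathcal B}^n)-H(Y_l^n|Y_{\mathcal B}^nX^n)\\
&\leq\sum_{i=1}^n\big[H(Y_{l,i}|Y_{\mathcal B,i})-H(Y_{l,i}|Y_{\mathcal B,i}X_i)\big]\leq nI(X;Y_l|Y_{\mathcal B}).
\end{align*}
Here we used strong subadditivity, the product form of the output given $X^n$, and the concavity of conditional entropy. Taking $\mathcal B=\emptyset$ proves \eqref{eq:one}, and taking $\mathcal B=[1:L]\setminus\{l\}$ proves \eqref{eq:all}.

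For a dictator $a$, data processing reduces the problem to the wiretap channel with receiver $Y_a$ and eavesdropper $Y_{[1:L]\setminus\{a\}}$. So \eqref{eq:dict} follows from \cite{ck}.

Entropy has a computable modulus of continuity, so a grid search evaluates each of the three formulas to any precision. The same is true of $R_n$ and of any formula in item 1 of Corollary~\ref{cor:formula}. Items 1 and 2 would therefore distinguish the two cases of Theorem~\ref{thm:main}. An algorithm as in item 3 would eventually list a bound below $c$ exactly when $\mathcal M$ does not halt. This is impossible, because the non-halting machines are not recursively enumerable.

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}
For $a\neq b$, the expression in brackets in \eqref{eq:Rn} is at most
\[
I(U;Y_a^n|Y_b^n)\leq H(Y_a^n|Y_b^n)\leq nH(Y_a|Y_b),
\]
where the last entropy is evaluated at the averaged input law. This proves the converse.

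For achievability we remove part of each user's private information by binning, as in the tightening operation of Mat\'u\v s and Csirmaz \cite{mc}. Fix $P_X$ and put $R=\min_{a\neq b}H(Y_a|Y_b)$. For $\{a,b,c\}=\{1,2,3\}$ and $\mathcal S\subseteq\{1,2,3\}$, define
\[
\varrho_a=\min\big\{H(Y_a|Y_bY_c),\ H(Y_a|Y_b)-R,\ H(Y_a|Y_c)-R\big\}\geq0,\qquad g(\mathcal S)=H(Y_{\mathcal S})-\sum_{a\in\mathcal S}\varrho_a.
\]
Then $g(ab)-g(b)\geq R$ and $g(abc)\geq g(bc)$ for every ordering of the users.

We claim that also $g(ab)-g(c)\geq R$. If $\varrho_c=H(Y_c|Y_aY_b)$, then
\[
g(ab)=g(abc)\geq g(ac)\geq g(c)+R.
\]
Otherwise, after possibly exchanging $a$ and $b$, we have $g(bc)-g(b)=R$. Since $g(bc)-g(c)\geq R$, it follows that $g(c)\leq g(b)$. Hence $g(ab)-g(c)\geq g(ab)-g(b)\geq R$.

Let $X^n$ be i.i.d.\ with law $P_X$. By the leftover hash lemma, there are functions $B_a$ of $Y_a^n$ with
\[
H(B_a)\leq n\varrho_a,\qquad H(B_a|Y_b^nY_c^n)\geq n\varrho_a-o(n).
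\]
Put $B=(B_1,B_2,B_3)$. For every $\mathcal S$, including the empty set, the chain rule gives
\[
H(Y^n_{\mathcal S},B)=nH(Y_{\mathcal S})+n\sum_{a\notin\mathcal S}\varrho_a+o(n).
\]
Therefore $H(Y^n_{\mathcal S}|B)=ng(\mathcal S)+o(n)$.

Finally, concatenate independent blocks drawn from the laws $P_{X^n|B=j}$, with frequencies that approach $P_B(j)$, and let $U$ be the whole input. The normalized mutual information of each coalition $\mathcal S$ approaches $g(\mathcal S)+o(1)$. Lemma~\ref{lem:multi} then gives $C(W,\mathbb A)\geq R$.

\end{document}
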